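# An Elementary Proof of the Asymptotic Distribution of Two-Stage Extremum Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Houndetoungan and Maoude (2024). The theorem states that a centered and scaled two-stage extremum estimator behaves like a normal vector plus an independent, possibly non-normal, first-stage term. We round the standardized score to a grid. Replacing it with a normal vector then amounts to changing the weights in a sum, and the error vanishes by dominated convergence. No joint limit, conditional Slutsky theorem, characteristic function, or subsequence is needed. The same argument yields a uniform approximation and covers singular conditional variances.

**Keywords:** Two-stage Estimators, Conditional Asymptotic Normality, Discretization

**JEL Classification:** C12, C13, C14.

## 1 Introduction

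Many estimators maximize a criterion that contains the output of an earlier estimation (see Newey and McFadden, 1994). The distribution of such a *two-stage* estimator $\hat\theta_n$ reflects the sampling errors of both stages. Houndetoungan and Maoude (2024), henceforth HM, separate these errors by conditioning on the first stage (FS). Their Theorem 4.1 says that the standardized second-stage score can be replaced with an independent normal vector without altering the limiting cumulative distribution function (CDF) of $\sqrt n(\hat\theta_n-\theta_0)$. Their confidence intervals and bias correction rest on this result.

A proof must deal with two difficulties:

1. The FS term converges only in distribution, so the conditional CDF of the estimator need not have a probability limit.
2. Conditional normality is assumed on each fixed orthant, whereas the conclusion concerns orthants that have been linearly transformed and randomly shifted.

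In this paper, we remove both difficulties by rounding the score to a grid. The probability of any event involving the rounded score and the FS is a sum over grid points, whatever the shape of the event. The normality assumption controls the weights in this sum directly. Dominated convergence is the only limit theorem required.

This paper is related to the literature on passing from conditional to joint convergence (e.g., Sethuraman, 1961; Chen and Rao, 2007; Xiong and Li, 2008; Bücher and Kojadinovic, 2019; Kojevnikov, 2026). The closest result is Theorem 5.1(iii) of Rubin-Bleuer and Schiopu Kratina (2005), which concerns survey sampling. Combined with the standard theory of weak convergence, it also leads to HM's theorem. Our argument needs neither that result nor that theory. We compare the two routes in Section 4.2.

Our approach also draws on classical devices. Replacing a vector that is almost independent of the past with an exactly independent one is the idea behind the approximation theorems of Berkes and Philipp (1979). Approximation by boxes and comparison of shifted CDFs appear in textbook proofs of the portmanteau and Slutsky theorems, and the use of positive parts in (A.2) is due to Scheffé (1947). We contribute by combining these devices into a direct proof that treats HM's theorem, its uniform version, and the singular case together.

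**Plan of the Paper**

Section 2 lists the assumptions, and Section 3 explains the idea in an example. Section 4 states the results and compares the available proofs. Section 5 concludes. Appendix A contains the proofs.

**Notation**

The parameter has dimension $K$. We write $a\preceq b$ for coordinatewise inequality, $\mathbf 1$ for the vector of ones, and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\Phi$ is the CDF of $N(0,I_K)$. For a positive semidefinite matrix $M$, the symbol $M^{1/2}$ denotes its positive semidefinite square root, which is continuous in $M$.

## 2 Framework

Let $\hat B_n=(\hat\beta_{n,1},\dots,\hat\beta_{n,n})'$ be the FS estimator. The estimator $\hat\theta_n$ maximizes
$$Q_n(\theta)=\frac1n\sum_{i=1}^n q(\theta,y_i,x_i,\hat\beta_{n,i})$$
over $\Theta\subset\mathbb R^K$. We set
$$\Delta_n=\sqrt n(\hat\theta_n-\theta_0),\qquad \dot q_n=\sqrt n\,\partial_\theta Q_n(\theta_0),\qquad H_n(\theta)=-\partial_\theta\partial_{\theta'}Q_n(\theta).$$
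The score $\dot q_n$, which HM call the influence function, has conditional moments $\mathcal E_n=\mathbb E(\dot q_n\mid\hat B_n)$ and $V_n=\mathbb V(\dot q_n\mid\hat B_n)$.

**Assumption 2.1** (Regularity Conditions). *The function $q$ is twice continuously differentiable in $\theta$ and measurable in its other arguments, and $\operatorname{plim}\hat\theta_n=\theta_0$. With probability tending to one, $\partial_\theta Q_n(\hat\theta_n)=0$ and the segment from $\theta_0$ to $\hat\theta_n$ lies in $\Theta$.*

**Assumption 2.2** (Influence Function). *The sequence $\mathbb E\|\dot q_n\|^2$ is bounded, $\operatorname{plim}V_n=V_0$ for a nonrandom $V_0$, and $\mathcal E_n$ has a limit in distribution, $\mathcal E_0$.*

**Assumption 2.3** (Hessian Matrix). *There is a nonrandom invertible matrix $A_0$ such that $\operatorname{plim}H_n(\theta_n^+)=A_0$ whenever $\operatorname{plim}\theta_n^+=\theta_0$.*

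**Assumption 2.4** (Conditional Asymptotic Normality). *We have $\dot q_n=\mathcal E_n+V_n^{1/2}R_nu_n$, where the orthogonal matrix $R_n$ is a function of $\hat B_n$, the vector $u_n$ has mean zero and variance $I_K$, and*
$$\operatorname{plim}\,\mathbb P(u_n\preceq t\mid\hat B_n)=\Phi(t)\quad\text{for each }t\in\mathbb R^K.$$

These conditions ask no more than HM do. The last sentence of Assumption 2.1 is implicit in their Equation (4), and it is automatic when $\theta_0$ is an interior point. We do not need their FS consistency condition or moments of order above two. Their Assumption 4.2 omits the minus sign in $H_n$. We use the sign of their Equation (4) and of their estimator of $A_0$.

The matrix $R_n$ only records the choice of square root. HM take $u_n=W_n(\dot q_n-\mathcal E_n)$, where $W_n$ is the Cholesky factor satisfying $W_n'W_n=V_n^{-1}$. Their Assumption 4.3 is thus Assumption 2.4 with $R_n=V_n^{1/2}W_n'$. Our formulation also includes their linear instrumental variable setting, where $V_n=0$. There one can take $R_n=I_K$ and any standard normal $u_n$ independent of $\hat B_n$.

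## 3 Overview of our Approach

**Example 3.1** (Location model). Let $y_i=\theta_0+\beta_0+\varepsilon_i$ and $w_i=\beta_0-v_i$. The sequences $(\varepsilon_i)$ and $(v_i)$ are i.i.d. and mutually independent, with mean zero and variance one, and $v_i$ is normal. The FS estimates $\beta_0$ by the sample mean $\bar w_n$, and the second stage uses $q=-(y_i-\theta-\bar w_n)^2/2$. Then
$$\Delta_n=u_n+\mathcal E_n,\qquad u_n=\sqrt n\,\bar\varepsilon_n,\qquad \mathcal E_n=\sqrt n\,\bar v_n.$$
We wish to compare $\Delta_n$ with $\zeta+\mathcal E_n$, where $\zeta$ is an independent standard normal variable.

HM's proof takes the probability limit of $\mathbb P(\zeta+\mathcal E_n\le t\mid\mathcal E_n)=\Phi(t-\mathcal E_n)$. This limit does not exist here. The pair $(\mathcal E_n,\mathcal E_{2n})$ is normal with unit variances and correlation $1/\sqrt2$, so $\Phi(t-\mathcal E_{2n})-\Phi(t-\mathcal E_n)$ has the same nondegenerate law for every $n$.

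Suppose instead that we round $u_n$ and $\zeta$ to a grid, on which they have conditional masses $p_n(z)$ and $p(z)$. The two CDFs become
$$\sum_z\mathbb E\big[\mathbb 1\{z+\mathcal E_n\le t\}\,p_n(z)\big]\quad\text{and}\quad\sum_z\mathbb E\big[\mathbb 1\{z+\mathcal E_n\le t\}\,p(z)\big].$$
They differ by at most $\sum_z\mathbb E|p_n(z)-p(z)|$, a bound in which neither $t$ nor $\mathcal E_n$ appears. The general proof is this same computation.

## 4 Main Results

### 4.1 Asymptotic Distribution

Let $\zeta\sim N(0,I_K)$ be independent of $\hat B_n$. Define
$$\psi_n=A_0^{-1}V_0^{1/2}\zeta+A_0^{-1}\mathcal E_n,$$
and let $F$ be the limiting CDF of $\psi_n$. The law of $\psi_n$ is unchanged if $V_0^{1/2}$ is replaced with a Cholesky factor.

The convergence of $\mathcal E_n$ serves only to ensure that $F$ exists. For bounded continuous $f$, we have $\mathbb Ef(\psi_n)=\mathbb Eg(\mathcal E_n)$, where $g(e)=\mathbb Ef(A_0^{-1}V_0^{1/2}\zeta+A_0^{-1}e)$ is bounded and continuous. Hence $F$ is the CDF of $A_0^{-1}(V_0^{1/2}\zeta+\mathcal E_0)$, with $\zeta$ independent of $\mathcal E_0$. If $V_0$ is nonsingular, $g$ remains continuous when $f$ is the indicator of an orthant. Then $F(t)=\lim\mathbb P(\psi_n\preceq t)$ for all $t$, as in HM's definition.

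**Theorem 4.1** (Asymptotic Distribution). *Suppose that Assumptions 2.1–2.4 hold.*

*(i) If $V_0$ is nonsingular, then $\sup_t|\mathbb P(\Delta_n\preceq t)-\mathbb P(\psi_n\preceq t)|\to0$. In particular,*
$$\lim\mathbb P\big(\sqrt n(\hat\theta_n-\theta_0)\preceq t\big)=F(t)\quad\text{for all }t\in\mathbb R^K.$$

*(ii) For arbitrary $V_0$, this limit holds at every continuity point of $F$.*

Appendix A.1 gives the proof. HM define $V_0^{1/2}$ for positive definite matrices only, so Statement (i) contains their Theorem 4.1.

The restriction to continuity points in Statement (ii) cannot be dropped. Take a nonrandom FS, $q=-(y_i-\theta)^2/2$, and $y_i=\theta_0+\varepsilon_i/i$ with i.i.d. standard normal $\varepsilon_i$. All the assumptions hold with $\mathcal E_n=0$ and $V_0=0$. Yet $F(0)=1$, while $\mathbb P(\Delta_n\le0)=1/2$ for every $n$.

HM obtain a uniform result, their Theorem B.1, under an additional uniform normality condition, their Assumption B.3. Our proof delivers it without that condition.

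**Corollary 4.1** (Uniform Convergence). *Suppose that Assumptions 2.1–2.4 hold with $V_0$ nonsingular and $u_n=W_n(\dot q_n-\mathcal E_n)$. If $G$ denotes the limiting CDF of $\zeta+W_n\mathcal E_n$, then $\sup_t|\mathbb P(W_nA_0\Delta_n\preceq t)-G(t)|\to0$.*

### 4.2 Comparison with Other Proofs

HM first prove a lemma on the unconditional law of $u_n$. They then apply Slutsky's theorem conditionally on $\mathcal E_n$ and exchange expectations with probability limits. Example 3.1 shows that the last step needs repair. Their uniform result takes a second lemma and a second proof. Here, the single inequality (A.3) replaces all these steps.

The simplest complete alternative that we know applies the factorization of Rubin-Bleuer and Schiopu Kratina (2005), although we have not seen it written out for this theorem. Conditioning on $\hat B_n$ gives
$$\mathbb P(u_n\preceq s,\ \mathcal E_n\preceq e)=\Phi(s)\,\mathbb P(\mathcal E_n\preceq e)+o(1).$$
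One then invokes the portmanteau theorem in $\mathbb R^{2K}$, Slutsky's theorem, and the continuous mapping theorem (van der Vaart, 1998, Chapter 2). The second difficulty of the introduction is resolved inside those theorems. Uniformity requires Pólya's theorem as well. A singular $V_0$ calls for a further argument, such as extracting subsequences, because $V_n^{1/2}R_n$ need not converge.

When $V_0$ is nonsingular and those theorems are quoted without proof, that route takes fewer lines than ours. The simplification we claim lies in what the proof requires: Appendix A.1 uses none of them and obtains both statements of Theorem 4.1 from one bound.

## 5 Conclusion

Once rounded, the standardized score can be exchanged for a rounded normal vector in every event involving the FS, with an error that vanishes uniformly over such events. Since the estimator is asymptotically affine in the score, a fine grid perturbs it arbitrarily little. These two facts suffice for HM's theorem.

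## A Appendix – Proofs

### A.1 Proof of Theorem 4.1

Let $T_n(x)=A_0^{-1}(V_0^{1/2}R_nx+\mathcal E_n)$. This affine map is determined by $\hat B_n$ and has the nonrandom Lipschitz constant $c=\|A_0^{-1}V_0^{1/2}\|$. Given $\hat B_n$, the vector $R_n\zeta$ is standard normal, so $T_n(\zeta)$ has the law of $\psi_n$.

**Step 1: Linearization.** With probability tending to one, the first-order condition gives $\dot q_n=A_n\Delta_n$, where $A_n$ is the average of $H_n$ over the segment from $\theta_0$ to $\hat\theta_n$. Let $\theta_n^+$ be the first point of this segment at which $\|H_n-A_0\|$ is largest.¹ By Assumption 2.3, $\|A_n-A_0\|\le\|H_n(\theta_n^+)-A_0\|=o_p(1)$. Since $\dot q_n$ and $u_n$ have bounded second moments and $\operatorname{plim}V_n^{1/2}=V_0^{1/2}$,
$$\Delta_n=A_0^{-1}\dot q_n+o_p(1)=T_n(u_n)+o_p(1).\tag{A.1}$$

**Step 2: Substitution on a grid.** Fix $\eta>0$ and choose $h>0$ with $ch\sqrt K\le\eta/2$. Let $\lceil x\rceil$ round each coordinate of $x$ up to a multiple of $h$. For $z\in h\mathbb Z^K$, put
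$$p_n(z)=\mathbb P(\lceil u_n\rceil=z\mid\hat B_n),\qquad p(z)=\mathbb P(\lceil\zeta\rceil=z).$$
The probability of a box is a signed sum of the CDF at its corners, so $\operatorname{plim}p_n(z)=p(z)$ by Assumption 2.4. As both families of masses sum to one,
$$\delta_n:=\sum_z\mathbb E|p_n(z)-p(z)|=2\sum_z\mathbb E\big[(p(z)-p_n(z))_+\big]\longrightarrow0\tag{A.2}$$
by dominated convergence, the positive part being at most $p(z)$. Because $T_n(z)$ is a function of $\hat B_n$, we have, for every $s\in\mathbb R^K$,
$$\Big|\mathbb P\big(T_n(\lceil u_n\rceil)\preceq s\big)-\mathbb P\big(T_n(\lceil\zeta\rceil)\preceq s\big)\Big|=\Big|\sum_z\mathbb E\big[\mathbb 1\{T_n(z)\preceq s\}\,(p_n(z)-p(z))\big]\Big|\le\delta_n.\tag{A.3}$$

**Step 3: Removing the grid.** Rounding moves $T_n(x)$ by at most $\eta/2$. Thus $T_n(\lceil\zeta\rceil)$ is always within $\eta$ of $T_n(\zeta)$. By (A.1), $T_n(\lceil u_n\rceil)$ is within $\eta$ of $\Delta_n$ outside an event of probability $r_n\to0$. Applying (A.3) at $s=t-\eta\mathbf 1$ and at $s=t+\eta\mathbf 1$ gives, for all $t$,
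$$\mathbb P(\psi_n\preceq t-2\eta\mathbf 1)-\delta_n-r_n\ \le\ \mathbb P(\Delta_n\preceq t)\ \le\ \mathbb P(\psi_n\preceq t+2\eta\mathbf 1)+\delta_n+r_n.\tag{A.4}$$
For fixed $t$, the points $t\pm2\eta\mathbf 1$ are continuity points of $F$ for all but countably many $\eta$. Letting $n\to\infty$ and then $\eta\downarrow0$ through such values proves Statement (ii).

If $V_0$ is nonsingular, then, given $\hat B_n$, the $k$-th coordinate of $\psi_n$ is normal with a fixed variance $\sigma_k^2>0$. Its density is at most $1/(2\sigma_k)$, so
$$\mathbb P(\psi_n\preceq t+2\eta\mathbf 1)-\mathbb P(\psi_n\preceq t-2\eta\mathbf 1)\le2\eta\sum_{k=1}^K\sigma_k^{-1}.\tag{A.5}$$
By (A.4), the supremum in Statement (i) is at most $2\eta\sum_k\sigma_k^{-1}+\delta_n+r_n$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves Statement (i). ∎

¹ This point is measurable. The function $\ell(s)=\|H_n(\theta_0+s(\hat\theta_n-\theta_0))-A_0\|$ is continuous, and its first maximizer on $[0,1]$ is at most $a$ exactly when $\max_{[0,a]}\ell=\max_{[0,1]}\ell$. If the segment leaves $\Theta$, set $\theta_n^+=\theta_0$.

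### A.2 Proof of Corollary 4.1

Since $\|W_n\|^2=\|V_n^{-1}\|=O_p(1)$, the first equality in (A.1) gives $W_nA_0\Delta_n=u_n+W_n\mathcal E_n+o_p(1)$. Steps 2 and 3 therefore apply with $T_n(x)=x+W_n\mathcal E_n$ and $c=\sigma_k=1$. They yield
$$\sup_t\big|\mathbb P(W_nA_0\Delta_n\preceq t)-\mathbb P(\zeta+W_n\mathcal E_n\preceq t)\big|\to0.$$
By (A.5), $G$ is continuous. Pólya's theorem states that convergence in distribution to a limit with a continuous CDF implies uniform convergence of the CDFs (van der Vaart, 1998, Lemma 2.11). We may thus replace the second probability with $G(t)$. ∎
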